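\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\var}{var}

\title{Fitting a multipartite loglinear graph model to every graph:\\
a regularity lemma of tower height $\Theta(\eps^{-2/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In the multipartite loglinear graph model, each cluster spans an $\alpha$-$\beta$ model and each pair of clusters a Rasch model. We ask how many clusters, possibly of unequal sizes, are needed to fit this model to an arbitrary graph on $n$ vertices. The requirement is that the cut norms of the maximum likelihood residuals, summed over the blocks, be at most $\eps n^2$. For the homogeneous block model this is the setting of Szemer\'edi's regularity lemma, where a tower of height $\Theta(\eps^{-2})$ is needed even for bipartite graphs. We prove that, as $\eps\to0$, the worst case for the loglinear model is $2^{\Theta(\eps^{-2})}$ among bipartite graphs, an $(r-1)$-fold exponential of $\eps^{-\Theta(1)}$ among $r$-colorable graphs with $r$ fixed, and a tower of height $\Theta(\eps^{-2/3})$ among all graphs. The lower bounds also hold with freely chosen parameters and for a wide class of link functions, including that of the popularity adjusted block model.

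\section{Introduction}\label{intro}

Block models of networks are used in two ways. In the parametric approach, the graph is assumed to come from the model, and its clusters are estimated. In the nonparametric approach, the graph is arbitrary, and one looks for clusters that make the model a good description of it. The second approach needs a guarantee that a limited number of clusters suffices.

The $\alpha$-$\beta$ models~\cite{CDS,Cs1} and their bipartite counterpart, the Rasch model~\cite{Rasch}, have the degrees as sufficient statistics. Csisz\'ar et al.~\cite{Cs2} combined them into the \textit{$k$-$\beta$ model}, in which vertices $x\in C_u$ and $y\in C_v$ of clusters $C_1,\dots,C_k$ are joined with a probability $p_{xy}$ satisfying
\begin{equation}\label{model}
 \ln\frac{p_{xy}}{1-p_{xy}}=\beta_{xv}+\beta_{yu}.
\end{equation}
Bolla and Elbanna~\cite{BE} call it a multipartite loglinear model. They posed the task of partitioning an observed graph so that its blocks follow~(\ref{model}), and proposed an EM iteration for it. This leaves open how many clusters such a partition requires, and how many are saved in comparison with the homogeneous block model, where every block has a single probability.

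For the homogeneous model the answer is known. Measure the error on a block by the cut norm of the residuals, and require a total error of at most $\eps n^2$. Szemer\'edi's regularity lemma~\cite{Sz}, in the form of~\cite{LS}, achieves this with a number of clusters bounded by a tower of twos of height $O(\eps^{-2})$. Gowers~\cite{Gow} showed that a tower is unavoidable (see also~\cite{MS}). Fox and Lov\'asz~\cite{FL} proved that height $\Omega(\eps^{-2})$ is needed, already for bipartite graphs.

Here we answer the same question for the model~(\ref{model}). Let $A$ be the adjacency matrix of a simple graph on a set $V$ of $n$ vertices, and let $\cP$ be a partition of $V$; no condition is put on the cluster sizes. Let $\hat p_{xy}$ be the maximum likelihood (ML) fitted probabilities, given $\cP$. If the likelihood has no finite maximizer, they are understood as limits (Lemma~\ref{fit}). We call $\cP$ \textit{$\eps$-fitting} if
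\begin{equation}\label{fitting}
 \sum_{X,Y\in\cP}\ \max_{S\subseteq X,\,T\subseteq Y}
 \Big|\sum_{x\in S,\,y\in T}(A_{xy}-\hat p_{xy})\Big|\le\eps n^2 .
\end{equation}
With the block densities in place of $\hat p_{xy}$, this is the criterion of~\cite{FL}. Let $K(\eps)$ be the least $k$ such that every graph has an $\eps$-fitting partition into at most $k$ clusters. Define $K_r(\eps)$ in the same way for $r$-colorable graphs. Put $\exp_0(z)=z$, $\exp_{j+1}(z)=2^{\exp_j(z)}$, and $\tow(z)=\exp_{\lfloor z\rfloor}(1)$.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold for all sufficiently small $\eps>0$. In (b), $r\ge2$ is fixed, and how small $\eps$ must be depends on $r$.
\begin{itemize}
\item[(a)] $2^{c\eps^{-2}}\le K_2(\eps)\le 2^{\eps^{-2}}$. In the upper bound, one color class is a single cluster.
\item[(b)] $\exp_{r-1}(\eps^{-1/13})\le K_r(\eps)\le\exp_{r-1}(\eps^{-2})$.
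\item[(c)] $\tow(c\,\eps^{-2/3})\le K(\eps)\le\tow(C\eps^{-2/3})$.
\end{itemize}
\end{theorem}

Thus the vertex parameters remove the tower for binary tables, and each further color costs exactly one exponentiation. For general graphs they reduce the tower height to its cube root.

The gain comes from the sufficiency of the degrees. A badly fitted rectangle can be repaired by cutting only one of its two sides. Therefore two vertex sets fit together well if one is partitioned much more finely than the other. We divide the graph into $t$ groups and give each a different level of fineness. Then only the pairs inside a group matter. They make up about $1/t$ of all pairs, and the error on them is $O(t^{-1/2})$ at a typical level. This gives $\eps\asymp t^{-3/2}$. Most of the paper is spent on showing that no partition does better.

Statistical work on cluster-dependent vertex parameters has mainly concerned the multiplicative version of~(\ref{model}), the popularity adjusted block model~\cite{SC}. In~\cite{Yuan,Drev} the clusters are recovered under the assumption that this model generated the graph. On the combinatorial side, Frieze and Kannan~\cite{FK} need only $2^{O(\eps^{-2})}$ clusters, which is sharp~\cite{CF}. However, they control a single cut of the whole graph, and not the individual blocks. Csaba~\cite{Csa} avoids the tower by decomposing the edge set instead of the vertex set. Fox and Lov\'asz~\cite{FL} remark that one cluster can be made regular with all the others at an exponential cost; this is the closest predecessor of our upper bound in (a). Garbe and Hladk\'y~\cite{GH} show that a tower is needed even to make the degrees nearly constant in most blocks. Our question is complementary to theirs, since here the degrees are fitted exactly.

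Our upper bounds use an entropy increment, as in~\cite{Tao}. The nested checkerboards behind the lower bounds in (b) and (c) are due to Gowers~\cite{Gow}, and the choice of $s$ levels with weights of order $s^{-1/2}$ is from~\cite{FL}. The results of these papers do not apply here: by (a), the bipartite graphs of~\cite{FL} need only exponentially many clusters in our sense. We use a non-bipartite variant and a different analysis. Its main step, Lemma~\ref{transfer}, allows us to treat a partition chosen after seeing the graph as if it had been chosen beforehand.

Section~\ref{blocks} describes the fitted blocks and the one-sided cutting step. In Section~\ref{upper} these are assembled into the upper bounds. Section~\ref{lower} proves the lower bounds, for general link functions. Section~\ref{appl} gives consequences for ML clustering of binary tables and for subgraph counts, and Section~\ref{conc} concludes.

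\section{The building blocks}\label{blocks}

\subsection{Fitted $\alpha$-$\beta$ and Rasch blocks}

Let $X,Y\subseteq V$ be nonempty, not necessarily disjoint. Let $\cK(X,Y)$ be the polytope of matrices $P\in[0,1]^{X\times Y}$ that have the same row and column sums as $A_{X\times Y}$ and satisfy $p_{xx}=0$ for $x\in X\cap Y$. The entropy
$$
 H(P)=-\sum_{x,y}\big[p_{xy}\ln p_{xy}+(1-p_{xy})\ln(1-p_{xy})\big]
$$
is strictly concave, so it has a unique maximizer $\hat P$ on $\cK(X,Y)$.

Put $\sigma(z)=e^z/(1+e^z)$. A \textit{model matrix} has entries $p_{xy}=\sigma(a_x+b_y)$ for $x\ne y$ and $p_{xx}=0$; if $X=Y$, we also require $a=b$. This is the Rasch model for disjoint $X,Y$, and the $\alpha$-$\beta$ model for $X=Y$. The log-likelihood, with every pair counted twice in the latter case, is
$$
 \Lambda(P)=\sum_{x\ne y}\big[A_{xy}\ln p_{xy}+(1-A_{xy})\ln(1-p_{xy})\big].
$$
The following duality is standard (see~\cite{Bar,RPF}). We include a proof that covers degree sequences on the boundary.

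\begin{lemma}\label{fit}
The matrix $\hat P$ is a limit of model matrices along which $\Lambda$ tends to its supremum over the model. This supremum is $-H(\hat P)$. If it is attained, then it is attained only at $\hat P$.
\end{lemma}

\begin{proof}
Let $N$ have entries $1/2$ for $x\neq y$ and $0$ for $x=y$. For $0<\lambda<1$, let $P_\lambda$ be the entropy maximizer with the margins of $(1-\lambda)A+\lambda N$. The off-diagonal entries of the latter matrix lie in $(0,1)$, and the entropy has infinite slope at $0$ and $1$. Hence those of $P_\lambda$ also lie in $(0,1)$, and the Lagrange conditions show that they have the form $\sigma(a_x+b_y)$. If $X=Y$, then $P_\lambda$ is symmetric by uniqueness, and $a,b$ can both be replaced by their average.

The matrix $(1-\lambda)\hat P+\lambda N$ has the same margins as $P_\lambda$. So every limit point of $P_\lambda$, as $\lambda\to0$, lies in $\cK(X,Y)$ and has entropy at least $H(\hat P)$. Thus $P_\lambda\to\hat P$.

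For a model matrix $P$, the value $\Lambda(P)$ depends on $A$ only through its margins, so we may replace $A$ by $\hat P$ in it. Gibbs' inequality gives $\Lambda(P)\le-H(\hat P)$, with equality only for $P=\hat P$. The same formula gives $\Lambda(P_\lambda)\to-H(\hat P)$.
\end{proof}

We define
$$
 \res(X,Y)=\max_{S\subseteq X,\,T\subseteq Y}\Big|\sum_{S\times T}(A_{xy}-\hat p_{xy})\Big| ,
$$
which is symmetric in $X$ and $Y$. For each block we fix a maximizing pair $S_{XY},T_{XY}$.

For partitions $\cP$ of $U\subseteq V$ and $\cQ$ of $U'\subseteq V$, let $\res(\cP,\cQ)$ and $H(\cP,\cQ)$ be the sums of $\res(X,Y)$ and of the maximal entropies over $X\in\cP$, $Y\in\cQ$. Different unordered pairs of clusters use disjoint sets of parameters in~(\ref{model}). Hence the model is fitted block by block, and~(\ref{fitting}) says that $\res(\cP,\cP)\le\eps n^2$.

\subsection{Cutting one side of a block}

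The number $H(\cP,\cQ)$ is the maximal entropy on the set $\cK(\cP,\cQ)$ of $U\times U'$ matrices whose blocks lie in the respective $\cK(X,Y)$. Refining either partition shrinks this set, and so does not increase $H(\cP,\cQ)$. Also, $0\le H(\cP,\cQ)\le|U||U'|\ln2$.

To \textit{cut $\cQ$ against $\cP$} means to divide each $Y\in\cQ$ into the atoms generated by the sets $T_{XY}$, $X\in\cP$. This multiplies $|\cQ|$ by at most $2^{|\cP|}$ and leaves $\cP$ unchanged.

\begin{lemma}\label{cut}
If $\cQ'$ is obtained by cutting $\cQ$ against $\cP$, then
$$
 H(\cP,\cQ)-H(\cP,\cQ')\ge\frac{2\res(\cP,\cQ)^2}{|U||U'|}.
$$
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the entropy maximizers on $\cK(\cP,\cQ)$ and $\cK(\cP,\cQ')$. Each $T_{XY}$ is a union of clusters of $\cQ'$. Hence every row of $P'$ has the same sum over $T_{XY}$ as the corresponding row of $A$. Therefore
$$
 \res(\cP,\cQ)=\sum_{X,Y}\Big|\sum_{S_{XY}\times T_{XY}}(p'_{xy}-p_{xy})\Big|
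 \le\sqrt{|U||U'|}\;\|P'-P\|_F ,
$$
where $\|\cdot\|_F$ is the Frobenius norm. Each summand of $H$ has second derivative at most $-4$, and the segment from $P$ to $P'$ lies in $\cK(\cP,\cQ)$. So, for $0<\lambda<1$,
\begin{align*}
 H(P)&\ge H\big((1-\lambda)P+\lambda P'\big)\\
 &\ge(1-\lambda)H(P)+\lambda H(P')+2\lambda(1-\lambda)\|P'-P\|_F^2 .
\end{align*}
Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ gives $H(P)-H(P')\ge2\|P'-P\|_F^2$.
\end{proof}

Repeating this step is the inner cycle of our construction.

\begin{lemma}\label{inner}
Let $\cP_1,\dots,\cP_j$ be partitions of $U$ into at most $p$ clusters each, let $\cQ_0$ be a partition of $U'$, and let $\eta>0$. Then $\cQ_0$ has a refinement $\cQ$ with $|\cQ|\le|\cQ_0|\,2^{0.35jp/\eta^2}$ and $\res(\cP_i,\cQ)\le\eta|U||U'|$ for all $i$.
\end{lemma}

\begin{proof}
While the last inequality fails for some $i$, cut $\cQ$ against $\cP_i$. Each cut lowers $\sum_iH(\cP_i,\cQ)$ by at least $2\eta^2|U||U'|$. So there are at most $j\ln2/(2\eta^2)\le0.35j/\eta^2$ cuts.
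\end{proof}

\section{The multipartite fit}\label{upper}

We now prove the upper bounds of Theorem~\ref{main}, for all $0<\eps\le1/2$.

\subsection{Graphs with few colors}

Let $V_1,\dots,V_r$ be the color classes, which we may assume to be nonempty. Make $V_1$ a single cluster. Suppose that $U=V_1\cup\dots\cup V_{j-1}$ has been partitioned into $k_{j-1}$ clusters. Apply Lemma~\ref{inner} to this one partition, with $\cQ_0=\{V_j\}$ and $\eta=\eps$, to obtain the clusters of $V_j$.

Blocks inside a color class have no edges and are fitted exactly. Hence the total residual is at most
$$
 2\eps\sum_j|V_1\cup\dots\cup V_{j-1}|\,|V_j|\le\eps n^2 .
$$
Further, $k_j\le k_{j-1}+2^{0.35k_{j-1}/\eps^2}$. The numbers $z_j=k_j/\eps^2\ge4$ therefore satisfy
$$
 z_j\le z_{j-1}\big(1+2^{0.35z_{j-1}}\big)\le2^{z_{j-1}},\qquad z_1=\eps^{-2}.
$$
So $k_r\le\exp_{r-1}(\eps^{-2})$, which gives the upper bounds in (a) and (b).

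\subsection{Arbitrary graphs}

Put $t=\lceil(4/\eps)^{2/3}\rceil$ and $\eta=\eps/(2t^2)$. If $n\le t$, use singletons. Otherwise divide $V$ into nonempty groups $U_1,\dots,U_t$ of size at most $2n/t$, and let $\cP_0$ be this partition.

\medskip\noindent\textit{Step I: the outer cycle.}
For $j=1,\dots,t$, first cut $\cP_{j-1}$ against itself. Then apply Lemma~\ref{inner} to the result, against $\cP_0,\dots,\cP_{j-1}$. This gives a refinement $\cP_j$ of $\cP_{j-1}$ with
\begin{equation}\label{cross}
 \res(\cP_i,\cP_j)\le\eta n^2\qquad(i<j).
\end{equation}
With $B=2+t/\eta^2$ we have $|\cP_j|\le2^{B|\cP_{j-1}|}$. So $z_j=2B|\cP_j|$ satisfies $z_j\le z_{j-1}2^{z_{j-1}/2}\le2^{z_{j-1}}$. Since $B$ is bounded by a polynomial in $t$,
$$
 |\cP_t|\le\exp_t(2Bt)\le\tow(C\eps^{-2/3}).
$$

\noindent\textit{Step II: the error inside a group.}
Let $\cP_j^{\,i}$ be the restriction of $\cP_j$ to $U_i$, and put $e_{ij}=\res(\cP_j^{\,i},\cP_j^{\,i})$. The partition $\cP^{\,i}_{j+1}$ refines the cut of $\cP_j^{\,i}$ against itself. By Lemma~\ref{cut} and the monotonicity of $H$,
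$$
 2e_{ij}^2/|U_i|^2\le H(\cP_j^{\,i},\cP_j^{\,i})-H(\cP_{j+1}^{\,i},\cP_{j+1}^{\,i}).
$$
Summing gives $\sum_{j<t}e_{ij}^2\le|U_i|^4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{within}
 \frac1t\sum_{j=0}^{t-1}e_{ij}\le\frac{|U_i|^2}{\sqrt t}.
\end{equation}

\noindent\textit{Step III: different levels for different groups.}
For $\nu\in\{0,\dots,t-1\}$, partition each $U_i$ by $\cP_j^{\,i}$ with $j=(i+\nu)\bmod t$. The resulting partition of $V$ has at most $|\cP_t|$ clusters. Different groups receive different levels, so by~(\ref{cross}) the blocks between groups contribute at most $t^2\eta n^2=\eps n^2/2$. By~(\ref{within}), the contribution of the blocks inside groups, averaged over $\nu$, is at most
$$
 t^{-1/2}\sum_i|U_i|^2\le2n^2t^{-3/2}\le\eps n^2/2 .
$$
Some $\nu$ therefore gives an $\eps$-fitting partition. This proves the upper bound in (c).

\section{Graphs that need many clusters}\label{lower}

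A \textit{link} is a nondecreasing function $F:\mathbb R\to[0,1]$ that is continuously differentiable near $0$, with $F(0)=1/2$ and $F'(0)>0$. Examples are $\sigma$, the probit link, and $\min\{1,e^z/2\}$. The last one covers the popularity adjusted block model.

For matrices of equal size, let $\langle M,M'\rangle$ be the \textit{average} of the entrywise products, and let $\|M\|_1$ be the average absolute entry. Write $f\otimes g$ and $a\oplus b$ for the matrices with entries $f_xg_y$ and $a_x+b_y$. Put
$$
 \|M\|_*=\max_{|f_x|,|g_y|\le1}\langle M,f\otimes g\rangle,\qquad
 \Delta(M)=\inf_{a,b}\|M-F(a\oplus b)\|_* ,
$$
where $F$ acts entrywise. Then $\|M\|_*\le\|M\|_1$, and $\|M\|_*$ is at most four times the cut norm divided by the number of entries. With $\mu(X)=|X|/n$, restricting $a,b$ shows that
\begin{equation}\label{sub}
 \mu(X')\mu(Y')\Delta(M_{X'\times Y'})\le\mu(X)\mu(Y)\Delta(M_{X\times Y})
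 \qquad(X'\subseteq X,\ Y'\subseteq Y).
\end{equation}
Finally, let
$$
 D(M,\cP)=\sum_{X,Y\in\cP}\mu(X)\mu(Y)\Delta(M_{X\times Y}).
$$
For $F=\sigma$, Lemma~\ref{fit} shows that an $\eps$-fitting partition has $D(A,\cP)\le4\eps+1/n$, the last term coming from the diagonal entries. So the lower bounds of Theorem~\ref{main} follow from the next statement.

\begin{theorem}\label{low}
Let $F$ be a link. There is $c=c(F)>0$ such that the following holds when $\eps$ is small enough in terms of $F$ (and, in (b), of $r\ge2$). In each case below there is a graph with $n\ge1/\eps$ vertices in which every partition $\cP$ with $D(A,\cP)\le5\eps$ satisfies the stated bound.
\begin{itemize}
\item[(a)] The graph is bipartite, and $|\cP|\ge2^{c\eps^{-2}}$.
\item[(b)] The graph is $r$-colorable, and $|\cP|\ge\exp_{r-1}(\eps^{-1/13})$.
\item[(c)] The graph is unrestricted, and $|\cP|\ge\tow(c\,\eps^{-2/3})$.
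\end{itemize}
\end{theorem}

\subsection{Bipartite graphs}

We use the Gap-Hamming theorem of Chakrabarti and Regev~\cite[Theorem 2.7]{CR}: there are absolute constants $\eps_0,c_*>0$ with the following property for all large $d$. Suppose that two players hold independent uniform vectors $x,y\in\{\pm1\}^d$ and run a deterministic communication protocol to guess the sign of $x\cdot y$. If the event that $|x\cdot y|\ge2\sqrt d$ and the guess is wrong has probability at most $\eps_0$, then the protocol exchanges at least $c_*d$ bits on some input.

\begin{proof}[Proof of Theorem~\ref{low}(a)]
Let $d=\lfloor(\eps_0/(48\eps))^2\rfloor$. Take a left and a right copy of $\{\pm1\}^d$, and join a left $x$ to a right $y$ if $x\cdot y>0$. Then $n^2=4\cdot4^d$. Suppose that $|\cP|=k$ and $D(A,\cP)\le5\eps$. Choose a matrix $R$, of the form $F(a\oplus b)$ on each block, with
$$
 \sum_{X,Y}\mu(X)\mu(Y)\|(A-R)_{X\times Y}\|_*\le6\eps .
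$$
Let $x$ and $y$ be a uniform left and a uniform right vertex. Testing against their $j$th coordinates gives $\E[(A_{xy}-R_{xy})x_jy_j]\le24\eps$. The product $(A_{xy}-R_{xy})(x\cdot y)$ is never negative, so summing over $j$ yields
$$
 \E\big[\,|A_{xy}-R_{xy}|\;|x\cdot y|\,\big]\le24\eps d .
$$
Consider the rule that guesses a positive sign exactly when $R_{xy}>1/2$. If it is wrong and $|x\cdot y|\ge2\sqrt d$, then the quantity under the expectation is at least $\sqrt d$. This has probability at most $24\eps\sqrt d\le\eps_0/2$.

The players can nearly evaluate this rule. They first exchange the names of their clusters $X,Y$. Let $X'$ be the set of left vertices in $X$, ordered by the parameters $a_x$ of the block $X\times Y$. Divide it into at most $Q=\lceil4/\eps_0\rceil$ intervals, each of which is a singleton or has size at most $2|X'|/Q$. The first player names the interval of $x$. The second announces the value of the rule at $y$ and the first element of this interval.

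For fixed $y$ and $X$, the rule is monotone in $a_x$, so it is constant on all intervals but at most one. The additional error probability is thus at most $2/Q\le\eps_0/2$. Hence $2\lceil\log_2k\rceil+\lceil\log_2Q\rceil+1\ge c_*d$, as required.
\end{proof}

\subsection{The distance from a link model}

Rescaling the argument of $F$ does not change $\Delta$, so assume $F'(0)=1$. Put $\tau=10^{-3}$. Fix $\rho>0$ such that $|F'-1|\le\tau/6$ on $[-3\rho,3\rho]$, and put $\kappa=\rho/4$. Then $\kappa<1/4$, $F(\rho)\ge\frac12+3\kappa$ and $F(-\rho)\le\frac12-3\kappa$.

The next lemma says that two matrices near $1/2$ cannot both be fitted well if they differ by a checkerboard.

\begin{lemma}\label{linear}
Let $M,M'$ be matrices of equal size with entries in $[\frac12-\kappa,\frac12+\kappa]$. Let $f,g$ be vectors with entries in $[-1,1]$ and average zero. Then
$$
 \langle M-M',f\otimes g\rangle\le\tau\|M-M'\|_1+\frac{10}{\kappa}\big(\Delta(M)+\Delta(M')\big).
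$$
\end{lemma}

\begin{proof}
\textit{Step I: the parameters can be taken small.}
Let $\iota=\|M-F(a\oplus b)\|_*$. We find $\tilde a,\tilde b$ with $|\tilde a_x+\tilde b_y|\le3\rho$ and $\|M-F(\tilde a\oplus\tilde b)\|_*\le5\iota/\kappa$. If $\iota>\kappa/2$, zero vectors will do.

Otherwise shift $a$ and $b$ in opposite directions so that $0$ is a median of $b$. On the rectangle $\{a>\rho\}\times\{b\ge0\}$ we have $F(a\oplus b)-M\ge2\kappa$. Hence the proportion of rows with $a_x>\rho$ is at most $\iota/\kappa\le1/2$. The same holds for $a_x<-\rho$. Now the rectangles $\{a\ge-\rho\}\times\{b>2\rho\}$ and $\{a\le\rho\}\times\{b<-2\rho\}$ show that the proportion of columns with $|b_y|>2\rho$ is at most $2\iota/\kappa$. Truncate $a$ to $[-\rho,\rho]$ and $b$ to $[-2\rho,2\rho]$. This changes a proportion at most $4\iota/\kappa$ of the entries, each by at most $1$, which proves the claim.

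\textit{Step II: linearization.}
Let $R=F(a\oplus b)$ and $R'=F(a'\oplus b')$, with all arguments in $[-3\rho,3\rho]$. Put $L=(a-a')\oplus(b-b')$ and $E=R-R'-L$. By the mean value theorem, $|E|\le(\tau/6)|L|$ entrywise. Each entry of $L$ is its row average plus its column average minus the overall average, so $\|L\|_1\le3\|L\|_*$. Therefore
$$
 \|E\|_*\le\frac\tau2\|L\|_*\le\frac\tau2\big(\|R-R'\|_*+\|E\|_*\big),
$$
and so $\|E\|_*\le\tau\|R-R'\|_*$. Put $e=\|M-R\|_*+\|M'-R'\|_*$. Since $\langle L,f\otimes g\rangle=0$,
$$
 \langle M-M',f\otimes g\rangle\le e+\tau\|R-R'\|_*\le2e+\tau\|M-M'\|_1 .
$$
By Step I, the infimum of $e$ is at most $5(\Delta(M)+\Delta(M'))/\kappa$.
\end{proof}

For tuples $\x=(x^1,\dots,x^q)$ and $\y=(y^1,\dots,y^q)$, let $M[\x,\y]$ be the $q\times q$ matrix of the corresponding entries. The next lemma is a form of cut norm sampling~\cite{AFKK,RV}.

\begin{lemma}\label{sample}
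Let $M\in[0,1]^{X\times Y}$, and let $\x\in X^q$ and $\y\in Y^q$ be independent and uniform. Then $\E\,\Delta(M[\x,\y])\le\Delta(M)+4/\sqrt q$.
\end{lemma}

\begin{proof}
Fix $a,b$ and put $Z=M-F(a\oplus b)$, so that $|Z_{xy}|\le1$. For $g\in\{\pm1\}^Y$, let $Z_g(x)$ be the average of $Z_{xy}g_y$ over $y$. Then $\|Z\|_*=\max_g\E|Z_g(x^1)|$. After sampling the rows, the norm becomes $\max_g\frac1q\sum_i|Z_g(x^i)|$.

Let $\zeta_i$ be independent uniform signs. We use symmetrization and the contraction principle~\cite[Chapter 11]{BLM}; the latter states that $\E\max_{z}\sum_i\zeta_i|z_i|\le\E\max_z\sum_i\zeta_iz_i$ for any finite set of vectors $z$. The expected increase of the norm is then at most
$$
 2\,\E\max_g\frac1q\sum_i\zeta_iZ_g(x^i)
 =\frac2{|Y|}\sum_y\E\Big|\frac1q\sum_i\zeta_iZ_{x^iy}\Big|\le\frac2{\sqrt q}.
$$
Sampling the columns costs at most as much again. Since a sample of $F(a\oplus b)$ has the same form, taking the infimum over $a,b$ finishes the proof.
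\end{proof}

\subsection{The nested sign model}

Let $s\ge1$. Let $m_0$ be a power of two that exceeds a large absolute constant and satisfies $\ln(s+2)\le\sqrt{m_0}$. Define
$$
 m_j=2^{\lfloor\sqrt{m_{j-1}}\rfloor}\qquad(1\le j\le s).
$$
Then $m_j^{1/4}\ge2^{m_{j-1}^{1/4}}$, and hence
\begin{equation}\label{growth}
 m_s^{1/4}\ge\exp_s(m_0^{1/4}).
\end{equation}
Let $n$ be a multiple of $m_s$. Take nested partitions of $V$ into $m_0,\dots,m_s$ equal parts. We call the parts of the $j$th one \textit{$j$-cells}, and write $[x]_j$ for the $j$-cell of $x$.

For $1\le j\le s$, every $j$-cell $I$ and every $(j-1)$-cell $J$, take a uniform random sign $\xi(I,J)$. These are the \textit{signs of level $j$}, and all signs are independent. Put
$$
 G_j(x,y)=\xi([x]_j,[y]_{j-1})\;\xi([y]_j,[x]_{j-1}).
$$
On a pair of $(j-1)$-cells, $G_j$ is a checkerboard of rank one. Set
$$
 \delta_1=\delta_2=\frac\kappa{100},\qquad\delta_j=\frac{\kappa}{100\sqrt s}\quad(j\ge3),
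$$
and define the symmetric matrix
$$
 W_{xy}=\frac12+\Big[\sum_{j=1}^s\delta_jG_j(x,y)\Big]_\kappa ,
$$
where $[\,\cdot\,]_\kappa$ denotes truncation to $[-\kappa,\kappa]$.

A nonempty set $X\subseteq V$ is \textit{$(\ell,\theta)$-critical} if some $(\ell-1)$-cell contains at least a proportion $\theta$ of $X$, while no $\ell$-cell contains more than half of $X$. For a family $\cX$ of disjoint sets, write $\mu(\cX)=\sum_{X\in\cX}\mu(X)$. Put $c_0=\kappa/10^4$.

\begin{proposition}\label{key}
The signs can be chosen so that the following holds simultaneously for all $h\in\{0,1\}$, $h<\ell\le s$ and $\theta>0$. If each of $\cX$ and $\cY$ is a family of pairwise disjoint $(\ell,\theta)$-critical sets, then
$$
 \sum_{X\in\cX,\,Y\in\cY}\mu(X)\mu(Y)\Delta(W_{X\times Y})
 \ge c_0\delta_\ell\,\theta^2\mu(\cX)\mu(\cY)-m_h^{-1/300}.
$$
\end{proposition}

The difficulty is that the families may depend on the signs. We handle it by passing to samples. Fix $h\in\{0,1\}$ with $h<s$, and put $q=\lfloor m_h^{1/100}\rfloor$. Tuples $\x,\y\in V^q$ are \textit{separated} if no $h$-cell meets both. Define $\Phi(\x,\y)=\Delta(W[\x,\y])$ for separated tuples, and $\Phi(\x,\y)=0$ otherwise. For $h\le j\le s$, let $\Phi_j$ be the conditional expectation of $\Phi$ given the signs of levels at most $j$. Thus $\Phi_s=\Phi$ and $0\le\Phi_j\le1$.

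A nonnegative measure on $V^q$ is \textit{admissible} if each of its $q$ marginals is at most $\mu$.

\begin{lemma}\label{transfer}
With probability greater than $1/2$, all admissible measures $\pi,\pi'$ satisfy
$$
 \iint\Phi\,d\pi\,d\pi'\ge\iint\Phi_h\,d\pi\,d\pi'-2m_h^{-1/10}.
$$
\end{lemma}

\begin{proof}
Fix $j>h$, condition on the signs of levels below $j$, and write $m=m_{j-1}$. Note that $q\le m^{1/100}$.

\textit{Step I: reduction to a polytope.}
The \textit{type} of a tuple records the $j$-cell of each entry and, for each pair of entries, the number of levels at which they share a cell. There are $N\le m_j^q(s+2)^{q^2}$ types.

The value $\Phi_j(\x,\y)$ depends on the tuples only through their types. Indeed, the types determine whether the tuples are separated, and which signs of levels at most $j$ occur in each entry of $W[\x,\y]$. For separated tuples, no cell of level at least $j$ meets both. Hence the coincidences among the signs of higher levels that occur in $W[\x,\y]$ are determined by the coincidences of cells within $\x$ and within $\y$. The types therefore determine the joint law of these signs. By averaging, $\Phi_{j-1}$ also depends only on the types.

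An admissible measure induces a point of the following polytope $\Pi\subset\mathbb R^N$, which does not depend on the signs. Its points are the nonnegative measures on types under which, for each position $i$ and each $j$-cell $I$, the event $x^i\in I$ has mass at most $1/m_j$. Apart from nonnegativity, $\Pi$ has only $qm_j$ constraints. Counting basic solutions, it has at most $\binom{N+qm_j}{qm_j}$ vertices. Since
$$
 \ln(N+qm_j)\le1+q\ln m_j+q^2\ln(s+2)\le3q^2\sqrt m ,
$$
there are at most $\exp(6m_jm^{0.53})$ pairs of vertices.

\textit{Step II: concentration.}
Fix vertices $\pi,\pi'$ of $\Pi$. The integral $Z=\iint\Phi_j\,d\pi\,d\pi'$ is a function of the $m_jm$ signs of level $j$, and its mean is $\iint\Phi_{j-1}\,d\pi\,d\pi'$. A change of $\xi(I,J)$ affects $\Phi_j(\x,\y)$ only if one tuple meets $I$ and the other meets $J$. So it changes $Z$ by at most $2q^2/(m_jm)$. The bounded differences inequality~\cite[Chapter 6]{BLM} gives
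$$
 \mathbb P\big(Z<\E Z-m^{-1/10}\big)\le\exp\Big(-\frac{m_jm^{0.8}}{2q^4}\Big)
 \le\exp\big(-\tfrac12m_jm^{0.76}\big).
$$
A bilinear form on $\Pi\times\Pi$ attains its minimum at a pair of vertices. By the union bound, with probability at least $1-e^{-m_j}$, all admissible $\pi,\pi'$ satisfy
$$
 \iint(\Phi_j-\Phi_{j-1})\,d\pi\,d\pi'\ge-m_{j-1}^{-1/10}.
$$
Now sum over $j>h$, using $\sum_je^{-m_j}<1/2$ and $\sum_{j>h}m_{j-1}^{-1/10}\le2m_h^{-1/10}$.
\end{proof}

It remains to bound $\Phi_h$, where the tuples are fixed and the signs above level $h$ are random. Let $h<\ell\le s$. For an $(\ell-1)$-cell $I$, put
$$
 \alpha_I(\x)=\frac{\#\{i:x^i\in I\}}{q},\qquad
 w_I(\x)=\frac{\#\{(i,i'):x^i\in I,\ [x^{i'}]_\ell\ne[x^i]_\ell\}}{q^2}.
$$

\begin{lemma}\label{flip}
For all values of the signs of levels at most $h$, all separated $\x,\y$, and all $(\ell-1)$-cells $I,J$,
$$
 \Phi_h(\x,\y)\ge\frac{\kappa\delta_\ell}{10}
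 \Big(\frac{w_I(\x)w_J(\y)}{16}-2\tau\,\alpha_I(\x)\alpha_J(\y)\Big).
$$
\end{lemma}

\begin{proof}
We may assume that $\x$ meets $I$ and $\y$ meets $J$, as otherwise the right side is zero. By separation, $I\ne J$, the tuple $\x$ misses $J$, and $\y$ misses $I$. Write $\alpha=\alpha_I(\x)\alpha_J(\y)$. All expectations below are over the signs of levels above $h$.

Define $u,v\in\{-1,0,1\}^q$ by
$$
 u_i=\xi([x^i]_\ell,J)\,\mathbf 1_{x^i\in I},\qquad
 v_i=\xi([y^i]_\ell,I)\,\mathbf 1_{y^i\in J}.
$$
These vectors are independent. Let $M=W[\x,\y]$. Let $M'$ be the same matrix after reversing $\xi(I',J)$ for every $\ell$-cell $I'\subseteq I$. The reversal preserves the law of the signs, so $\E\Delta(M)=\E\Delta(M')=\Phi_h(\x,\y)$.

Before truncation, the reversal lowers the matrix by exactly $2\delta_\ell\,u\otimes v$. Truncation is monotone and $1$-Lipschitz. Hence each entry of $M-M'$ lies between $0$ and the corresponding entry of $2\delta_\ell\,u\otimes v$, and $\|M-M'\|_1\le2\delta_\ell\alpha$.

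Truncation can affect an entry of $M$ or $M'$ only if $|\sum_{j\ge2,\,j\ne\ell}\delta_jG_j|>\kappa/2$ there. By separation, these $G_j$ are independent uniform signs. Chebyshev's inequality bounds the probability of this event by $8\cdot10^{-4}\le\tau$. Therefore
\begin{equation}\label{clip}
 \E\|M-M'-2\delta_\ell\,u\otimes v\|_1\le2\delta_\ell\tau\alpha .
\end{equation}

Let $\bar u,\bar v$ be the averages of the entries, and take $f=(u-\bar u)/2$ and $g=(v-\bar v)/2$. Then $\langle u\otimes v,f\otimes g\rangle=\var(u)\var(v)/4$, where
$$
 \var(u)=\frac1{2q^2}\sum_{i,i'}(u_i-u_{i'})^2 .
$$
For a pair counted by $w_I(\x)$, the expectation of $(u_i-u_{i'})^2$ is $2$ if $x^{i'}\in I$ and $1$ otherwise. Thus $\E\var(u)\ge w_I(\x)/2$, and likewise $\E\var(v)\ge w_J(\y)/2$. Apply Lemma~\ref{linear}, take expectations and use~(\ref{clip}) to get
$$
 2\delta_\ell\Big(\frac{w_I(\x)w_J(\y)}{16}-\tau\alpha\Big)
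 \le2\delta_\ell\tau\alpha+\frac{20}\kappa\,\Phi_h(\x,\y).
$$
This is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
Choose signs for which Lemma~\ref{transfer} holds for each of the at most two values of $h$. Given $\cX$, let $\pi$ be the sum over $X\in\cX$ of $\mu(X)$ times the uniform distribution on $X^q$. Define $\pi'$ from $\cY$ in the same way. Both are admissible, because the sets in each family are disjoint. By Lemmas~\ref{sample} and~\ref{transfer}, the sum in the proposition is at least
$$
 \iint\Phi_h\,d\pi\,d\pi'-\frac4{\sqrt q}-2m_h^{-1/10}.
$$

For $X\in\cX$, let $I$ be an $(\ell-1)$-cell containing a proportion $\theta_X\ge\theta$ of $X$. If $\x$ is uniform on $X^q$, then $\alpha_I(\x)$ has mean $\theta_X$. No $\ell$-cell contains more than half of $X$, so $w_I(\x)$ has mean at least $(1-1/q)\theta_X/2\ge\theta_X/4$. The same applies to $Y\in\cY$. Hence the right side in Lemma~\ref{flip} has mean at least
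$$
 \frac{\kappa\delta_\ell}{10}\Big(\frac1{256}-2\tau\Big)\theta_X\theta_Y\ge c_0\delta_\ell\theta^2
$$
over $X^q\times Y^q$. This right side never exceeds $1$, and the nonseparated pairs have $\pi\otimes\pi'$-measure at most $q^2/m_h$. It follows that
$$
 \iint\Phi_h\,d\pi\,d\pi'\ge c_0\delta_\ell\theta^2\mu(\cX)\mu(\cY)-q^2/m_h .
$$
Finally, $4/\sqrt q+2m_h^{-1/10}+q^2/m_h\le m_h^{-1/300}$, as $m_0$ is large.
\end{proof}

\subsection{Colorable graphs and arbitrary graphs}

We pass from weights to graphs by random rounding, as in~\cite{Gow,FL}. Let $M\in[0,1]^{V\times V}$ be symmetric, and join each pair $x\neq y$ independently with probability $M_{xy}$. By Hoeffding's inequality, the off-diagonal sum of $A-M$ over a fixed rectangle exceeds $2n^{3/2}$ in absolute value with probability at most $2e^{-4n}$. There are $4^n$ rectangles, and the diagonal contributes at most $n$. So there is a graph, with no edges where $M_{xy}=0$, such that
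\begin{equation}\label{round}
 |D(A,\cP)-D(M,\cP)|\le12|\cP|^2n^{-1/2}\qquad\text{for all }\cP .
\end{equation}
Below, $W$ is as in Proposition~\ref{key}. We take $n\ge1/\eps$ so large that the right side of~(\ref{round}) is at most $\eps$ whenever $|\cP|\le m_s$.

\begin{proof}[Proof of Theorem~\ref{low}(b)]
Let $s=r-1$, and let $m_0$ be the power of two in $(\eps^{-1/3}/2,\eps^{-1/3}]$. Take $n$ divisible by $r$ and split $V$ into $r$ equal color classes. Let $W'$ be $W$ with its entries inside the classes replaced by zero. Rounding $W'$ gives an $r$-colorable graph. Suppose that $D(A,\cP)\le5\eps$ and $|\cP|\le m_s/(4r^2m_0)$. Then $D(W',\cP)\le6\eps$.

Divide every cluster into at most $rm_0$ \textit{pieces}, according to the color classes and the $0$-cells. A piece that has more than half of its vertices in one $s$-cell has measure less than $2/m_s$. Such pieces have total measure at most $1/(2r)$. Every other piece is $(\ell,1/2)$-critical, where $\ell\in\{1,\dots,r-1\}$ is the first level at which no cell contains more than half of it.

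So for each color class there is a level whose pieces in that class have measure at least $1/(2r^2)$. There are $r$ classes and $r-1$ levels, so two classes share such a level $\ell$. Between them $W'=W$. By~(\ref{sub}) and Proposition~\ref{key} with $h=0$,
$$
 6r^2\eps^{1/3}\ge(rm_0)^2D(W',\cP)\ge\frac{c_0\delta_\ell}{16r^4}-m_0^{-1/300}.
$$
This is false for small $\eps$. Hence $D(A,\cP)\le5\eps$ implies, by~(\ref{growth}) and for small $\eps$,
$$
 |\cP|>\frac{m_s}{4r^2m_0}\ge m_s^{1/4}\ge\exp_{r-1}(m_0^{1/4})\ge\exp_{r-1}(\eps^{-1/13}).
$$
\end{proof}

For (c), the factor $m_0^2$ lost by dividing the clusters would spoil the exponent. The first two levels were given constant weights to absorb this loss.

\begin{proof}[Proof of Theorem~\ref{low}(c)]
Let $s$ be large, and let $m_0$ be the power of two in $(s^{1/10}/2,s^{1/10}]$. Then $\ln(s+2)\le\sqrt{m_0}$, and $m_1$ grows faster than every power of $s$. Put $c_1=c_0\kappa/2000$. We claim that
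\begin{equation}\label{claim}
 D(W,\cP)\ge c_1s^{-3/2}\qquad\text{whenever }|\cP|\le m_s/8 .
\end{equation}
Suppose that such a partition has $D:=D(W,\cP)<c_1s^{-3/2}$. In particular, $m_0^2D=o(1)$ as $s\to\infty$. We discard three kinds of clusters in turn.

\textit{Step I.} Consider the clusters $X$ of which no $1$-cell contains more than a proportion $1/(4m_0)$. Let $\mu_1$ be their total measure. Intersect each such $X$ with the $0$-cells, and keep the intersections of size at least $|X|/(2m_0)$. These are $(1,1)$-critical, and their total measure is at least $\mu_1/2$. By~(\ref{sub}) and Proposition~\ref{key} with $h=0$,
$$
 c_0\delta_1\mu_1^2/4\le m_0^2D+m_0^{-1/300}.
$$
Thus $\mu_1=o(1)$.

\textit{Step II.} Among the remaining clusters, consider those of which no $2$-cell contains more than half. Let $\mu_2$ be their total measure. They are $(2,1/(4m_0))$-critical, so Proposition~\ref{key} with $h=1$ gives
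$$
 c_0\delta_2\mu_2^2/16\le m_0^2\big(D+m_1^{-1/300}\big).
$$
Thus $\mu_2=o(1)$.

\textit{Step III.} The clusters that have more than half of their vertices in one $s$-cell have total measure at most $2|\cP|/m_s\le1/4$.

\textit{Step IV.} Each remaining cluster is $(\ell,1/2)$-critical, where $\ell\in\{3,\dots,s\}$ is the first level at which no cell contains more than half of it. Let $\mu_\ell$ be the total measure of those with a given $\ell$. For large $s$ we have $\sum_{\ell\ge3}\mu_\ell\ge1/2$, and hence $\sum_{\ell\ge3}\mu_\ell^2\ge1/(4s)$. Apply Proposition~\ref{key} with $h=1$ to each of these levels. Different levels involve different blocks, so
$$
 D\ge\sum_{\ell=3}^s\Big(\frac{c_0\delta_\ell}4\,\mu_\ell^2-m_1^{-1/300}\Big)
 \ge\frac{c_0\kappa}{1600}\,s^{-3/2}-s\,m_1^{-1/300}\ge c_1s^{-3/2}.
$$
This contradiction proves~(\ref{claim}).

Now take $s=\lfloor(c_1/(7\eps))^{2/3}\rfloor$ and round $W$ to a graph. By~(\ref{round}) and~(\ref{claim}), every partition into at most $m_s/8$ clusters has $D(A,\cP)\ge6\eps$. By~(\ref{growth}), $m_s/8\ge\tow(s)$. This completes the proofs of Theorems~\ref{low} and~\ref{main}.
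\end{proof}

\section{Applications}\label{appl}

First consider a binary table with a set $U$ of items and a set $U'$ of persons. Cluster the persons only, and fit a separate Rasch model to each cluster. Likelihood maximization does not aim at small cut norms. Nevertheless, it achieves them for most numbers of clusters on a dyadic scale, whatever mechanism produced the table.

\begin{corollary}\label{ml}
For $j\ge0$, let $\cQ_j$ maximize the supremum of the likelihood among all partitions of $U'$ into at most $2^j$ clusters. Then, for every $\eps>0$, the inequality $\res(\{U\},\cQ_j)\le\eps|U||U'|$ holds for all but at most $0.35\,\eps^{-2}$ values of $j$.
\end{corollary}

\begin{proof}
By Lemma~\ref{fit}, $\cQ_j$ minimizes $H(\{U\},\cdot)$ among these partitions. Cutting it against $\{U\}$ gives at most $2^{j+1}$ clusters. So Lemma~\ref{cut} yields
$$
 H(\{U\},\cQ_j)-H(\{U\},\cQ_{j+1})\ge\frac{2\res(\{U\},\cQ_j)^2}{|U||U'|}.
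$$
The left sides sum to at most $|U||U'|\ln2$.
\end{proof}

Infinite parameters, which arise in the data analyses of~\cite{BE}, cause no difficulty in these results. For example, the half graph $A_{xy}=\mathbf 1_{x\le y}$ is the classical source of irregular pairs in Szemer\'edi's lemma. It is the limit of $\sigma(\lambda(y-x+\frac12))$ as $\lambda\to\infty$, so a single Rasch block fits it exactly.

Second, the fitted model reproduces subgraph counts cluster by cluster, by the usual counting argument.

\begin{corollary}
Let $\cP$ be $\eps$-fitting, and let $\Gamma$ be a simple graph on $\{1,\dots,v\}$ with $e$ edges. Then
$$
 \sum_{X_1,\dots,X_v\in\cP}\ \Big|\sum_{x_1\in X_1,\dots,x_v\in X_v}
 \Big(\prod_{ij\in\Gamma}A_{x_ix_j}-\prod_{ij\in\Gamma}\hat p_{x_ix_j}\Big)\Big|\le e\,\eps\,n^v .
$$
\end{corollary}

\begin{proof}
Replace $A$ by $\hat p$ one edge $ij$ at a time, and fix all variables except $x_i,x_j$. The other factors form a product $f(x_i)g(x_j)$, with $f,g$ taking values in $[0,1]$. Hence the sum over $x_i,x_j$ changes by at most $\res(X_i,X_j)$. Now sum over the other variables, the clusters and the edges.
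\end{proof}

\section{Conclusions}\label{conc}

The multipartite loglinear model fits every graph, in the sense of~(\ref{fitting}), with a number of clusters that depends only on $\eps$. In the worst case, the number of exponentiations needed is $r-1$ for a fixed number $r$ of colors, and of order $\eps^{-2/3}$ in general. The homogeneous model needs order $\eps^{-2}$ in both cases. By Theorem~\ref{low}, no other link function improves these orders.

The criterion~(\ref{fitting}) is informative for dense graphs only, and we do not claim that the EM iteration finds our partitions or the global maximizers of Corollary~\ref{ml}. For $r\ge3$, the exponent of $1/\eps$ at the top of the tower remains between $1/13$ and $2$. We also leave open how the bounds change if the clusters must have equal sizes.

\end{document}
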